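# The Price of Relaxation: Optimal Rates for Goal-Oriented Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goal-oriented model gives up accuracy at poor values of the objective in order to serve its minimization. We determine what such a relaxation costs. A tolerance profile $\omega$ specifies, at each height above the minimum, how far the objective may depart from a function in the reproducing kernel Hilbert space of a Matérn kernel with regularity $\nu>2$. The objective itself need not be continuous. For every profile, we give an explicit formula for the minimax number of evaluations, exact up to one logarithm. A single algorithm, which uses only ranks and requires no range of interest, achieves this bound for all profiles at once. The well-specified rate $n^{-\nu/d}$ survives if and only if $\omega(y)=O(y)$, that is, if the model has the right order of magnitude near its minimum. Relaxing all values more than $\Delta$ above the minimum costs an additive term of exact order $\Delta^{-d/2}$. We also give a near-optimal sampling rule based on relaxed Gaussian process interpolation, and we determine the minimax cumulative regret under noise, for every profile, up to a squared logarithm.

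**Keywords:** Gaussian processes; Bayesian optimization; Goal-oriented modeling; Minimax rates; Reproducing kernel Hilbert spaces

## 1. Introduction

### 1.1 Context and Motivation

Bayesian optimization minimizes an expensive function $f$ with the help of a Gaussian process (GP) model. Its worst-case theory usually assumes that $f$ lies in the reproducing kernel Hilbert space (RKHS) of the covariance. This assumption constrains $f$ as much at its largest values as at its smallest, although only the smallest are wanted.

Petit, Bect and Vazquez (2025) proposed to drop this uniform requirement. Their relaxed Gaussian process (reGP) interpolates the observations in a range of interest, and replaces each other observation by an interval. They report large gains on many test functions and prove convergence, without a rate. They leave open the choice of the range of interest and the theory of the noisy case.

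Behind these questions is a more basic one: *how accurate must a model be, at each height above the minimum, for its smoothness to be of any use?*

Consider for instance $f(x)=\varphi(a(x)g(x))$. Here $g$ is a smooth function with minimum zero, possibly with many wells and thin valleys, $\varphi$ is an unknown increasing function, and $a$ is an arbitrary function with values in $[1/10,1]$. Neither the values of $f$ nor their order need be those of a smooth function. A grid of $n$ points contains a point where $g$ is of order $n^{-2/d}$. If $g$ could be observed, the optimal rate would be $n^{-\nu/d}$. We show that this faster rate can be obtained from $f$, and we quantify the loss under every weaker link between $f$ and $g$.

### 1.2 Related Works

#### 1.2.1 Well-Specified Models

Bull (2011) proved that the minimax rate on a ball of a Matérn RKHS is $n^{-\nu/d}$, and that a non-sequential design attains it. With noise, the minimax cumulative regret is $n^{(\nu+d)/(2\nu+d)}$ up to logarithms (Scarlett et al., 2017; Liu et al., 2021). Local polynomial methods (Wang et al., 2018; Liu et al., 2021) also exploit high smoothness, but they require it of $f$ itself.

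#### 1.2.2 Misspecified Models

Bogunovic and Krause (2021) and Maran and Szepesvári (2026) allow a uniform error between $f$ and the RKHS. This error appears in their bounds even when it occurs only at poor values. Dondjio and Karvonen (2026) let the smoothness vary across a partition of the domain.

Closer to our setting, Liu et al. (2023, 2025) introduced *gap-adjusted* misspecification for linear bandits, where the error at a point is at most $\rho$ times its optimality gap. Their guarantee needs $\rho=O(p^{-1/2})$ with $p$ features, so it does not extend to an infinite-dimensional space. They mention kernels as a direction for further work. Their condition corresponds to the linear profiles below.

#### 1.2.3 Local Assumptions and Ordinal Methods

Hierarchical methods need regularity only around a minimizer (Bubeck et al., 2011; Munos, 2011; Bartlett et al., 2019). They use an upper bound on the growth of $f$ there. On an RKHS ball this bound is at best quadratic, which gives the worst-case guarantee $n^{-2/d}$ however large $\nu$ is. Malherbe and Vayatis (2016) and Picheny et al. (2019) model the ranking induced by $f$, whereas we allow the model to get this ranking wrong.

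### 1.3 Contributions and Outline

The main contribution is a formula for the complexity of optimization under an arbitrary tolerance profile (Theorems 5 and 6). The upper bound is attained without knowing the profile, the norm of the model or the minimum value.

There are two further contributions. First, when the profile and a norm bound are known, relaxed interpolation gives an algorithm that certifies its output and is optimal up to logarithms. For linear and power profiles, it is optimal up to a constant (Theorem 13). Second, we obtain the corresponding formula for noisy observations (Theorem 14).

All the upper bounds rest on one geometric result (Proposition 10), which extends the Yomdin–Gromov parametrization from polynomials to Sobolev functions constrained at an ordered list of points.

Section 2 fixes the notations. Section 3 defines relaxed models and states the complexity results. Section 4 constructs the universal algorithm. Section 5 treats relaxed interpolation and noise, and Section 6 concludes. The proofs are in Appendix A.

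## 2. Background and Notations

### 2.1 Reproducing Kernel Hilbert Spaces

Let $\mathbb X=[0,1]^d$. Let $k$ be a continuous, strictly positive-definite kernel with $k(x,x)\le1$, whose RKHS $\mathcal H$ equals the Sobolev space $W_2^{\nu+d/2}(\mathbb X)$ with equivalent norms. A Matérn kernel with regularity $\nu$ has this property (Wendland, 2004, Chapter 10). We write $\|\cdot\|$ for the norm of $\mathcal H$, so that $|u(x)|\le\|u\|$.

We assume that $\nu>2$, which includes the usual choice $\nu=5/2$, and set
$$\gamma=\frac d2-\frac d\nu>0.$$
For $\nu\le2$, a regular grid already attains the rate $n^{-\nu/d}$ up to logarithms, so the question of this article does not arise.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, $\nu$ and $k$. The same holds for the constants $c_0,c_1,C_1,C_2$ and $K$.

### 2.2 Relaxed Interpolation

Given points $x_i$ and closed intervals $I_i$, the relaxed interpolant minimizes $\|h\|$ subject to $h(x_i)\in I_i$ for $i\le n$. It is computed by a quadratic program with $n$ variables.

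Petit et al. (2025) derive the intervals from a relaxation range $R=\bigcup_jR_j$, a finite union of disjoint closed intervals. They take $I_i=R_j$ if $f(x_i)\in R_j$, and $I_i=\{f(x_i)\}$ if $f(x_i)\notin R$. They call $f$ an *$R$-element* of $\mathcal H$ if some $h\in\mathcal H$ equals $f$ wherever $f\notin R$ and satisfies $h(x)\in R_j\Leftrightarrow f(x)\in R_j$.

### 2.3 Sequential Optimization

An algorithm chooses each point $x_{n+1}$ from the previous observations, possibly at random, and finally returns a point $\hat x$. We write $f^\star=\inf f$ and call $f(x)-f^\star$ the *gap* of $x$. The cost of an algorithm is its number of evaluations. Observations are exact, except in Section 5.3.

## 3. Relaxed Models

### 3.1 Tolerance Profiles

**Definition 1.** A *tolerance profile* is a non-decreasing map $\omega:[0,\infty)\to[0,\infty]$ with $\omega(y)\ge y$. A function $g\in\mathcal H$ with $\min g=0$ is an *$\omega$-relaxed model* of $f:\mathbb X\to\mathbb R$ if
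$$f(x)\le f(x')\quad\Longrightarrow\quad g(x)\le\omega(g(x')).\tag{1}$$
We denote by $\mathcal F(\omega,B)$ the set of functions $f$ such that
$$f-f^\star\ \le\ g\ \le\ \omega(f-f^\star)\tag{2}$$
for some $g\in\mathcal H$ with $\min g=0$ and $\|g\|\le B$.

Condition (2) implies (1). Condition (1) is also invariant under strictly increasing transformations of $f$. It allows $f$ to rank in any order the points where $g$ lies between $y$ and $\omega(y)$.

**Example 2 (Relaxation ranges).** Let $f$ be an $R$-element, represented by $h$, and let $g=h-\min h$. Then (1) holds with $\omega(y)=\sup R_j-\min h$ if $y+\min h\in R_j$, and $\omega(y)=y$ otherwise. For $R=[t,\infty)$ and $\Delta=t-f^\star>0$, this gives the *threshold profile*:
$$\omega(y)=y\ \text{ for }y<\Delta,\qquad\omega(y)=\infty\ \text{ for }y\ge\Delta.$$
In this case, the censored function $\min(f,t)$ satisfies (2).

**Example 3 (Relative errors).** For the *linear profile* $\omega(y)=\kappa y$, condition (2) reads $g/\kappa\le f-f^\star\le g$. Suppose that $|h-f|\le\rho\,(f-f^\star)$ for some $h\in\mathcal H$ and $\rho<1$, which is gap-adjusted misspecification. Then (2) holds with $g=(h-f^\star)/(1-\rho)$ and $\kappa=(1+\rho)/(1-\rho)$.

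**Example 4 (Power distortions).** For $B=1$ and $0<\theta\le1$, the *power profile* $\omega(y)=\max(y,y^\theta)$ allows any $f$ with $g^{1/\theta}\le f-f^\star\le g$.

### 3.2 Complexity of Optimization with a Relaxed Model

Fix $B>0$ and write $\bar\omega=\min(\omega,B)$. For $y,\epsilon\in(0,B]$, define
$$\lambda(y)=\Big(\frac{B}{\bar\omega(y)}\Big)^{d/\nu}\Big(\frac{\bar\omega(y)}{y}\Big)^{d/2},\qquad\Lambda(\epsilon)=\sup_{\epsilon\le y\le B}\lambda(y).\tag{3}$$
We will use the equivalent forms
$$\lambda(y)=\Big(\frac By\Big)^{d/\nu}\Big(\frac{\bar\omega(y)}y\Big)^{\gamma}=\Big(\frac By\Big)^{d/2}\Big(\frac{\bar\omega(y)}B\Big)^{\gamma}.\tag{4}$$

To interpret (3), let $g$ have a plateau at height $Y=\bar\omega(y)$ and a single well. The well can be as narrow as $(Y/B)^{1/\nu}$. The objective may be constant except where $g<y$. Since the bottom of the well is quadratic, this visible part is narrower by a further factor $(y/Y)^{1/2}$. Hence there are about $\lambda(y)$ places to hide it. The next theorem says that, up to a logarithm, there is no other obstruction.

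**Theorem 5.** *Algorithm 1 below is deterministic, depends only on the kernel, and uses only the ranks of the observations. Let $\omega$ be any profile, let $0<\epsilon\le B$, and let $g$ be any $\omega$-relaxed model of $f$ with $\|g\|\le B$. Let $\tau_\epsilon$ be the first $n$ such that $g(x_n)\le\epsilon$. Then*
$$\tau_\epsilon\lesssim\Lambda(\epsilon)\log(2\Lambda(\epsilon)).\tag{5}$$
*Moreover, if $\omega(y)\le\kappa y$ for all $y<\Delta$, with $\kappa\ge1$ and $\Delta\in(0,\infty]$, then*
$$\tau_\epsilon\lesssim\Big(\frac B\Delta\Big)^{d/2}+\kappa^\gamma\log^2(2\kappa)\Big(\frac B\epsilon\Big)^{d/\nu}.\tag{6}$$

The algorithm does not know $(g,\omega,B)$, so these bounds hold for all relaxed models of $f$ simultaneously. Under (2), or in Example 2 with $\epsilon<\Delta$, the best observed point has gap at most $\epsilon$ from time $\tau_\epsilon$ on.

For the converse, let $N(\epsilon)$ be the least $n\ge1$ such that some algorithm with $n$ evaluations returns a point with gap at most $\epsilon$, with probability greater than $1/2$, for every $f\in\mathcal F(\omega,B)$. This algorithm may use the values of $f$ and may know $\omega$, $B$ and $f^\star$.

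**Theorem 6.** *There is a constant $c_0>0$ such that, for every profile and $0<\epsilon\le c_0B/2$,*
$$\Lambda(\epsilon)\ \lesssim\ N(\epsilon)\ \lesssim\ \Lambda(\epsilon)\log(2\Lambda(\epsilon)).$$

### 3.3 Which Relaxations Are Free?

**Corollary 7.** *Fix $\omega$ and $B$. Then $N(\epsilon)=O(\epsilon^{-d/\nu})$ as $\epsilon\to0$ if and only if $\omega(y)=O(y)$ as $y\to0$.*

Sufficiency follows from (6). Necessity follows from $N(\epsilon)\gtrsim\lambda(\epsilon)$ and the first form in (4).

For the three examples, the logarithm disappears, by (6) for the first and by Theorem 13 for the others. For $\epsilon\le c_0B/2$, the exact orders are as follows.

| Profile | Order of $N(\epsilon)$ |
|---|---|
| Threshold, with $\epsilon<\Delta\le B$ | $(B/\Delta)^{d/2}+(B/\epsilon)^{d/\nu}$ |
| Linear | $\min(\kappa,B/\epsilon)^{\gamma}\,(B/\epsilon)^{d/\nu}$ |
| Power, with $B=1$ | $\epsilon^{-d/\nu_\theta}$, where $1/\nu_\theta=\theta/\nu+(1-\theta)/2$ |

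The first line gives the worst-case requirement on a range of interest. With $n$ evaluations, censoring preserves the rate $Bn^{-\nu/d}$ exactly when the threshold is at least of order $Bn^{-2/d}$ above the minimum. The last line shows that a relaxation can reduce the effective regularity to any value between $2$ and $\nu$.

Relaxation also changes the role of sequential design. It does not improve the minimax rate when the model is well specified. It becomes necessary as soon as any relative error is allowed.

**Proposition 8.** *Let $\omega(y)=\kappa y$ with $\kappa>1$. There is a constant $c_\kappa>0$ such that, for any $n$ points fixed in advance and any rule for choosing $\hat x$, some $f\in\mathcal F(\omega,B)$ satisfies $\mathsf E f(\hat x)-f^\star\ge c_\kappa Bn^{-2/d}$.*

## 4. Optimization without Choosing a Relaxation Range

### 4.1 Charts Adapted to an Ordered List of Points

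Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $r=\lfloor\nu\rfloor$, and let $D=\dim\mathcal P$. Set $K=2^\nu(D+1)C_1$, where $C_1\ge1$ is the polynomial approximation constant of Lemma 18.

**Definition 9.** Fix an integer level $l\ge0$ and a possibly empty list $z=(z_1,\dots,z_J)$ of points of $\mathbb X$. For $0\le j\le J$ and $u\in\mathcal H$, let
$$N_j(u)=2^{-l\nu}\|u\|+\max_{i\le j}|u(z_i)|,$$
where an empty maximum is zero. A point $x$ is *$j$-controlled* if $|u(x)|\le KN_j(u)$ for all $u\in\mathcal H$.

Thus a smooth function that is small at $z_1,\dots,z_j$ is also small at every $j$-controlled point. When the list is sorted by observed value, each $j$ corresponds to one possible range of interest. The next result handles all of them at the cost of one.

**Proposition 10.** *For every $l$ and $z$, there is a finite family of maps $\psi:(0,1)^d\to\mathbb X$, called charts, with the following properties. Each chart has an index $j(\psi)\in\{0,\dots,J\}$ and is attached to a closed dyadic cube of side $2^{-l}$ that contains its image.*

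*(a) Every $j$-controlled point lies in the image of a chart with $j(\psi)\le j$.*

*(b) If $u\in\mathcal H$ attains its minimum over $\mathbb X$ at $\psi(s^\star)$, then, for all $s\in(0,1)^d$,*
$$u(\psi(s))-u(\psi(s^\star))\le C_2\,N_{j(\psi)}(u)\,|s-s^\star|_\infty^2.$$

*(c) The number of charts is $\lesssim2^{ld}$, and the number attached to any one cube is $\lesssim l+1$.*

Nothing is assumed about the length or geometry of the list. The charts absorb thin valleys, clusters of points and the boundary of the domain.

The proof uses convex sets of local polynomials, a device from Whitney extension theory (Fefferman, 2005), and the algebraic lemma of Yomdin (1987) and Gromov (1987). The square in (b) produces the exponent $d/2$, as it does in the approximation of convex bodies by polytopes (Dudley, 1974).

### 4.2 A Refinement Step

Given $l$, $z$ and an integer $q\ge1$, define a finite set $X(l,q,z)$ as follows. Divide $(0,1)^d$ into $q^d$ boxes of side $1/q$. For each chart $\psi$ and each box, let $U$ be the closure of the image of the box. Choose a non-empty set $V\subset U$ of at most $D$ points such that
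$$\sup_U|p|\le D\max_V|p|\qquad\text{for all }p\in\mathcal P.\tag{7}$$
Such a set exists by Lemma 17, applied to the evaluation functionals at the points of $U$. Let $X(l,q,z)$ be the union of these sets, all choices being fixed once and for all. By Proposition 10(c),
$$\#X(l,q,z)\lesssim(2^lq)^d.\tag{8}$$

Now let $g\ge0$ satisfy $\|g\|\le B$, and fix a zero $x^\star$ of $g$. Call a list $z$ *$l$-valid* if, for some $j$, the point $x^\star$ is $j$-controlled at level $l$ and $g(z_i)\le B2^{-l\nu}$ for all $i\le j$. The empty list is $0$-valid.

**Proposition 11.** *If $z$ is $l$-valid, then $X(l,q,z)$ contains a non-empty set $V$ such that*
$$\max_Vg\le2C_2B\,2^{-l\nu}q^{-2},\tag{9}$$
$$|u(x^\star)|\le K\Big(2^{-(l+1)\nu}\|u\|+\max_V|u|\Big)\qquad\text{for all }u\in\mathcal H.\tag{10}$$

So the minimizer is controlled, at the next level, by points where $g$ is very small. We cannot identify these points. However, (1) bounds $g$ at every point ranked before them, and this is enough to continue.

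### 4.3 The Algorithm

For $0\le l\le L$, let
$$\mu_{L,l}=\max\Big\{\frac1{L+1},\ \frac1{(l+1)^2},\ \frac1{(L-l+1)^2}\Big\},\qquad q_{L,l}=\big\lceil2^{L-l}\mu_{L,l}^{1/d}\big\rceil.$$

**Algorithm 1.** For $L=0,1,2,\dots$, perform the following *pass*. Start with the empty list $z$. For $l=0,\dots,L$:

1. Evaluate $f$ on $X=X(l,q_{L,l},z)$.
2. Replace $z$ by the list of the points of $X$, sorted by non-decreasing value of $f$.

## 5. Application to Bayesian Optimization

### 5.1 A Sampling Rule Based on Relaxed Interpolation

Algorithm 1 constructs charts explicitly. We now give a kernel method for which they appear only in the proof. Suppose that each evaluation is turned into a closed interval $[a_i,b_i]$, possibly with $b_i=\infty$, on a scale where the target value is zero. For $n\ge0$, choose
$$h_n\in\arg\min\big\{\|h\|:\ h(x_i)\in[a_i,b_i]\text{ for }i\le n,\ \min h\le0\big\},\qquad x_{n+1}\in\arg\min h_n.\tag{11}$$

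The first minimum is attained whenever the constraints are feasible, since weak convergence in $\mathcal H$ implies uniform convergence. To compute it, one minimizes over $x$ the norm of the relaxed interpolant with the extra constraint $h(x)\le0$.

In GP terms, reGP takes the mode of the process given the intervals, while (11) takes the mode given the intervals *and* the event that the target is reached. For exact observations and a target below the predictor, it reduces to the probability of improvement of Kushner (1964). The minimum-norm formulation of that rule is due to Gutmann (2001).

**Proposition 12.** *Suppose that $b_i\le\omega(a_i)$ whenever $a_i>0$. Let $x_1,\dots,x_n$ be produced by (11), with $\|h_i\|\le B$ for $0\le i<n$. Then, for every $y\in(0,B]$,*
$$\#\{i\le n:\ y/2<a_i\le y\}\lesssim\lambda(y).$$

The bound does not depend on $n$. It is a one-sided, multiplicative counterpart of an eluder dimension bound (Russo and Van Roy, 2013).

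### 5.2 Optimality with an Unknown Minimum

The minimum value can be located by shrinking a bracket.

**Algorithm 2.** The inputs are $\omega$, $B$ and $\epsilon$. Let $\overline m$ be the value of $f$ at an arbitrary point, and let $\underline m=\overline m-B$. While $\delta=\overline m-\underline m$ exceeds $\epsilon$, perform the following *phase*.

1. Run (11), starting with no data, with $a_i=(f(x_i)-\underline m)/2$ and $b_i=\omega(2a_i)$.
2. If some $f(x_i)<\underline m+2\delta/3$, set $\overline m=f(x_i)$ and end the phase.
3. If (11) is infeasible or $\|h_n\|>B$, increase $\underline m$ by $\delta/3$ and end the phase.

When the loop ends, return the best observed point.

**Theorem 13.** *Let $f\in\mathcal F(\omega,B)$ and $0<\epsilon\le B$. Algorithm 2 stops and returns a point with gap at most $\epsilon$. Its number $n$ of evaluations satisfies the following bounds.*

*(a) For every profile, $n\lesssim\Lambda(\epsilon)\log^2(2B/\epsilon)$.*

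*(b) If $\omega(y)/y$ is non-increasing, then $n\lesssim\Lambda(\epsilon)$.*

*(c) Suppose that $\omega$ is linear and that the model in (2) satisfies $g(x)\ge c\,\mathrm{dist}(x,\mathbb X^\star)^2$, with $c>0$ and $\mathbb X^\star$ finite. Then $n\le C\log^3(2B/\epsilon)$, with $C$ independent of $\epsilon$.*

Thus, for a fixed linear profile, the same algorithm is minimax optimal and converges faster than any power of $n$ at non-degenerate minima. Its model uses each gap only up to a constant factor.

### 5.3 Noisy Observations

Suppose now that we observe $f(x_i)+\varepsilon_i$, with independent standard Gaussian errors, and take $B=1$. Define
$$\mathcal R_n(\omega)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F(\omega,1)}\mathsf E\sum_{i=1}^n\big(f(x_i)-f^\star\big),\qquad\Gamma_n=\sup_{0<y\le1}\min\Big\{ny,\ \frac{\lambda(y)}y\Big\}.$$
The algorithm may depend on $\omega$ and $n$.

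**Theorem 14.** *For every profile and every $n\ge2$,*
$$\Gamma_n\ \lesssim\ \mathcal R_n(\omega)\ \lesssim\ \Gamma_n\log^2n.$$
*The upper bound also holds for any smaller noise variance.*

For a fixed linear profile, $\Gamma_n$ has order $n^{(\nu+d)/(2\nu+d)}$. By Example 3 and rescaling, the well-specified regret is therefore attainable, up to logarithms, under gap-adjusted misspecification with any $\rho<1$. For the power profile, the same formula holds with $\nu_\theta$ in place of $\nu$.

## 6. Conclusion

The worst-case cost of a goal-oriented relaxation is governed by the function $\lambda$, with or without noise. A smooth model yields its full rate as long as it gives the order of magnitude of small gaps, and no weaker profile preserves that rate. Without noise, no range of interest has to be chosen, since one algorithm adapts to all of them.

These results have limits. A logarithmic gap remains for general profiles. The constants depend on $d$ and $\nu$ and have not been estimated. We count evaluations only: Algorithm 1 is not meant as a practical method, and (11) assumes exact optimization of its criterion. Finally, the results concern the rules introduced here, and we do not claim them for the expected improvement version of reGP.

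## Appendix A. Proofs

We use two published results. The first is the case of the algebraic lemma that we need (Gromov, 1987, Section 3.3; see Pila and Wilkie, 2006, and Binyamini and Novikov, 2019, Section 1.1, for the version for families).

**Lemma 15 (Yomdin–Gromov).** *There is a constant $C=C(d,r)$ with the following property. For all $P_1,\dots,P_D\in\mathcal P$, the set*
$$\big\{(s,P_1(s),\dots,P_D(s)):\ s\in[0,1]^d,\ \max_a|P_a(s)|\le1\big\}$$
*is the union of the images of at most $C$ maps of class $C^2$ on $(0,1)^d$, whose partial derivatives of orders one and two are bounded by $C$.*

**Lemma 16 (Remez inequality; Brudnyi and Ganzburg, 1973).** *If $S$ is a cube and $G\subset S$ has positive measure, then every $p\in\mathcal P$ satisfies*
$$\sup_S|p|\le\Big(\frac{4d\,\mathrm{vol}\,S}{\mathrm{vol}\,G}\Big)^r\sup_G|p|.$$

The next lemma is the classical construction of an Auerbach basis, or barycentric spanner (Awerbuch and Kleinberg, 2008).

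**Lemma 17.** *A non-empty compact subset $E$ of a $D$-dimensional vector space contains $e_1,\dots,e_D$ such that every element of $E$ equals $\sum_ac_ae_a$ with all $|c_a|\le1$.*

**Proof.** Choose in $E$ a basis of the span of $E$ whose determinant is largest in absolute value, and apply Cramer's rule. Complete the list with arbitrary elements of $E$. ∎

**Lemma 18.** *There is a constant $C_1\ge1$ with the following property. Each $u\in\mathcal H$ extends to a $C^2$ function on $\mathbb R^d$, and for each cube $Q\subset\mathbb X$ of side $w$ there is $p\in\mathcal P$ such that*
$$\sup_Q|\partial^\alpha(u-p)|\le C_1w^{\nu-|\alpha|}\|u\|,\qquad|\alpha|\le2.$$

**Proof.** Extend $u$ to $\mathbb R^d$ with Sobolev norm $\lesssim\|u\|$. Write $u=u_1+u_2$, where $u_1$ carries the frequencies $|\xi|\le1/w$. For $|\alpha|\le2<\nu$, the Cauchy–Schwarz inequality gives
$$\int|\xi|^{|\alpha|}|\hat u_2(\xi)|\,d\xi\lesssim\|u\|\Big(\int_{|\xi|>1/w}|\xi|^{2|\alpha|-2\nu-d}\,d\xi\Big)^{1/2}\lesssim w^{\nu-|\alpha|}\|u\|.$$
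So $\partial^\alpha u_2$ is continuous and satisfies the same bound. For $|\alpha|=r+1>\nu$, the same computation over $|\xi|\le1/w$ gives $\sup|\partial^\alpha u_1|\lesssim w^{\nu-r-1}\|u\|$. Take for $p$ the Taylor polynomial of degree $r$ of $u_1$ at a point of $Q$. ∎

**Proof of Proposition 10.** Write $w=2^{-l}$. The norms $N_j$ increase with $j$, so a $j$-controlled point is also controlled for all larger indices.

*Step 1: selection of indices.* Let $Q$ be a closed dyadic cube of side $w$ that contains a controlled point. The other cubes receive no chart and are ignored below. Let $j_Q$ be the least $j$ such that $Q$ contains a $j$-controlled point, and set
$$M_Q=\sup\Big\{\sup_Q|u|:\ N_{j_Q}(u)\le1\Big\}\le2^{l\nu}.$$
For $j_Q\le j\le J$, let $E_j$ be the closure of
$$\Big\{p\in\mathcal P:\ \sup_Q|u-p|\le C_1\text{ for some }u\text{ with }N_j(u)\le1\Big\}.$$
These sets are convex, symmetric and non-increasing in $j$. With $\mathcal B=\{p\in\mathcal P:\sup_Q|p|\le1\}$, we have
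$$\mathcal B\subset E_j\subset(C_1+M_Q)\mathcal B.\tag{12}$$

Select the index $j_Q$. Whenever $j$ has been selected, select next the least $j'>j$ such that $E_j\not\subset2^{D+1}E_{j'}$, if there is one.

For such a pair, take $v\in E_j\setminus2^{D+1}E_{j'}$. Consider the sets $\frac12E_{j'}+i2^{-D-1}v$, for integers $|i|\le2^D$. They lie in $E_j$ by convexity. They are pairwise disjoint, since otherwise $2^{-D-1}v\in E_{j'}$. Hence
$$\mathrm{vol}\,E_j\ge(2^{D+1}+1)2^{-D}\,\mathrm{vol}\,E_{j'}\ge2\,\mathrm{vol}\,E_{j'}.$$
By (12), the number of indices selected for $Q$ is at most
$$1+D\log_2(C_1+M_Q).\tag{13}$$

*Step 2: construction of the charts.* For each selected index $j$, let $p_1,\dots,p_D\in E_j$ be given by Lemma 17. Set $K'=2^{D+1}(K+C_1)$ and
$$A_j=\{x\in Q:\ \max_a|p_a(x)|\le K'\}.$$
Write $Q=x_Q+w[0,1]^d$, and apply Lemma 15 to $P_a(s)=p_a(x_Q+ws)/K'$. Take the first $d$ coordinates of each resulting map and rescale them to $Q$. This gives a bounded number of $C^2$ charts $\psi$ whose images cover $A_j$, with
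$$|\partial^\alpha\psi|\lesssim w,\qquad|\partial^\alpha(p_a\circ\psi)|\lesssim1,\qquad1\le|\alpha|\le2.\tag{14}$$
Give these charts the index $j$.

*Step 3: properties (a) and (b).* Let $x\in Q$ be $i$-controlled, and let $j$ be the last selected index with $j\le i$. Then $E_j\subset2^{D+1}E_i$. Every $p\in E_i$ satisfies $|p(x)|\le K+C_1$. Hence $x\in A_j$, which proves (a).

For (b), let $\psi$ have index $j$, and assume by homogeneity that $N_j(u)\le1$. Then $\|u\|\le w^{-\nu}$. Lemma 18 gives $p\in\mathcal P$ with $|\partial^\alpha(u-p)|\le C_1w^{-|\alpha|}$ on $Q$ for $|\alpha|\le2$. In particular $p\in E_j$, so $p=\sum_ac_ap_a$ with $|c_a|\le1$.

By (14) and the chain rule, the second derivatives of both $p\circ\psi$ and $(u-p)\circ\psi$ are $\lesssim1$. The point $s^\star$ minimizes $u\circ\psi$ on the open cube $(0,1)^d$, so the gradient vanishes there. Taylor's formula gives (b).

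*Step 4: counting.* The bound for one cube follows from (13) and $M_Q\le2^{l\nu}$. For the total, we show that few cubes have a large $M_Q$. For $0\le i\le l$, call $Q$ *$i$-bad* if
$$M_Q>2(K+C_1)2^{i(\nu+1)}.$$

Let $S$ be a dyadic cube of side $2^iw$ that contains an $i$-bad cube. Among the $i$-bad cubes in $S$, choose $Q$ with the largest $j_Q$. Take $u$ with $N_{j_Q}(u)\le1$ and $\sup_Q|u|>2(K+C_1)2^{i(\nu+1)}$. Lemma 18, applied to $S$, gives $p\in\mathcal P$ with $\sup_S|u-p|\le C_12^{i\nu}$. Therefore
$$P:=\sup_S|p|\ge(K+C_1)2^{i(\nu+1)}.$$

By the choice of $Q$, every $i$-bad cube $Q'\subset S$ contains a $j_Q$-controlled point. At this point $|u|\le K$, and so $|p|\le K+C_12^{i\nu}\le2^{-i}P$. Equivalence of norms on $\mathcal P$, after rescaling $S$, gives $|\nabla p|\lesssim P/(2^iw)$ on $S$. Thus $|p|\lesssim2^{-i}P$ on all of $Q'$.

By Lemma 16, the $i$-bad cubes fill a fraction $\lesssim2^{-i/r}$ of $S$. Summing over $S$, their total number is $\lesssim2^{ld}2^{-i/r}$.

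No cube is $l$-bad. Let $i(Q)$ be the least $i$ for which $Q$ is not $i$-bad. Then (13) is $\lesssim1+i(Q)$, and
$$\sum_Q(1+i(Q))\le2^{ld}+\sum_{i=0}^{l}\#\{i\text{-bad cubes}\}\lesssim2^{ld}.$$
This proves (c). ∎

**Proof of Proposition 11.** Write $w=2^{-l}$. By validity and Proposition 10(a), we have $x^\star=\psi(s^\star)$ for a chart with $N_{j(\psi)}(g)\le2Bw^\nu$. Let $U$ and $V$ correspond to a box containing $s^\star$. Proposition 10(b) and continuity give $g\le2C_2Bw^\nu q^{-2}$ on $U$, which proves (9).

Given $u\in\mathcal H$, take $p$ from Lemma 18 on the cube to which $\psi$ is attached. By (7),
$$|u(x^\star)|\le C_1w^\nu\|u\|+D\max_V|p|\le(D+1)C_1w^\nu\|u\|+D\max_V|u|.$$
The definition of $K$ gives (10). ∎

**Proof of Theorem 5.** The sums $\sum_l\mu_{L,l}$ are bounded uniformly in $L$. By (8), pass $L$ therefore uses
$$\lesssim\sum_{l=0}^L\big(2^{Ld}\mu_{L,l}+2^{ld}\big)\lesssim2^{Ld}$$
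evaluations. The same bound holds for passes $0,\dots,L+1$ together. So it suffices to bound $2^{Ld}$ by the right-hand sides of (5) and (6) whenever pass $L$ evaluates no point with $g\le\epsilon$.

Consider such a pass. Let $l\le L$ be the largest level whose input list is $l$-valid. Set
$$q=q_{L,l},\qquad y=\min\{B,\ 2C_2B2^{-l\nu}q^{-2}\}.$$
Let $V$ be given by Proposition 11. Then $g\le y$ on $V$, so $\epsilon<y\le B$.

If $l=L$, this gives $2^{Ld}\lesssim(B/\epsilon)^{d/\nu}\le\Lambda(\epsilon)$, and both bounds hold.

Suppose that $l<L$. Let $z'$ be the sorted output of level $l$, and let $z'_j$ be the last point of $V$ in this list. By (10), $x^\star$ is $j$-controlled at level $l+1$. By (1), $g(z'_i)\le\omega(g(z'_j))\le\omega(y)$ for all $i\le j$. Since $z'$ is not $(l+1)$-valid, we must have
$$\bar\omega(y)>B2^{-(l+1)\nu}.\tag{15}$$
The second form in (4) now yields
$$\Lambda(\epsilon)\ge\lambda(y)\gtrsim(2^{l\nu}q^2)^{d/2}\,2^{-l\nu\gamma}=(2^lq)^d\ge\frac{2^{Ld}}{L+1}.$$
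This implies first $L+1\lesssim\log(2\Lambda(\epsilon))$, and then the bound needed for (5).

For (6), there are two cases. If $y\ge\Delta$, use $\mu_{L,l}\ge(l+1)^{-2}$ and $\nu>2$ to get
$$\Delta\le y\lesssim B2^{-2L}\,2^{-l(\nu-2)}(l+1)^{4/d}\lesssim B2^{-2L}.$$
Hence $2^{Ld}\lesssim(B/\Delta)^{d/2}$.

If $y<\Delta$, then (15) and $\omega(y)\le\kappa y$ give $q^2\lesssim\kappa$. Since $q\ge2^{L-l}(L-l+1)^{-2/d}$, it follows that $L-l+1\lesssim\log(2\kappa)$. Moreover, $\epsilon<y$ gives $2^{l\nu}\lesssim(B/\epsilon)q^{-2}$. Hence
$$2^{Ld}\le(L-l+1)^2(2^lq)^d\lesssim\log^2(2\kappa)\,(B/\epsilon)^{d/\nu}q^{2\gamma}\lesssim\kappa^\gamma\log^2(2\kappa)\,(B/\epsilon)^{d/\nu}.$$
This proves (6). ∎

**Lemma 19.** *There is a constant $c_0\in(0,1]$ with the following property. For each $y\in(0,B]$, there are a number $y'\in[c_0y,y]$ and $M$ disjoint balls $U_a$, with $M\ge2$ and $M\gtrsim\lambda(y)$. For each ball there is a function $f_a\in\mathcal F(\omega,B)$, with values in $[0,y']$ and minimum zero, that equals $y'$ outside $U_a$.*

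**Proof.** Let $\phi(s)=\exp(-|s|^2/(1-|s|^2))$ for $|s|<1$, and $\phi(s)=0$ otherwise. This function is smooth, and $1-\phi(s)\ge\min(|s|^2,1)$.

Set $Y=\bar\omega(y)$ and $w=\frac13(Y/B)^{1/\nu}$. For $a\in\mathbb X$, let
$$g_a(x)=c_0Y\Big(1-\phi\Big(\frac{x-a}w\Big)\Big),\qquad f_a=\min(g_a,y).$$
By scaling of the Sobolev norm, $\|g_a\|\lesssim c_0Yw^{-\nu}\lesssim c_0B$. Fix $c_0$ so that $\|g_a\|\le B$.

Clearly $f_a\le g_a$. Where $f_a\ne g_a$, we have $g_a\le Y\le\omega(y)=\omega(f_a)$. So (2) holds.

Set $y'=\min(y,c_0Y)$ and $\varrho=w\,(y'/(c_0Y))^{1/2}\le1/3$. Then $f_a\le y'$, with equality outside the ball $U_a$ of center $a$ and radius $\varrho$. Let $a$ range over $3\varrho\,\mathbb Z^d\cap\mathbb X$. The balls are disjoint, there are at least two of them, and their number is at least $(3\varrho)^{-d}\ge c_0^{d/2}\lambda(y)$. ∎

**Proof of Theorem 6.** The upper bound follows from Theorem 5, by returning the best observed point.

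For the lower bound, let $\epsilon'=2\epsilon/c_0\le B$. By (4), $y^{d/2}\lambda(y)$ is non-decreasing, so $\Lambda(\epsilon')\gtrsim\Lambda(\epsilon)$. Choose $y\in[\epsilon',B]$ with $\lambda(y)\ge\Lambda(\epsilon')/2$, and apply Lemma 19. Then $y'\ge2\epsilon$ and $M\gtrsim\Lambda(\epsilon)$.

Run any algorithm, answering $y'$ to each of its $n$ queries. Its queries and its output meet at most $n+1$ balls. If $n+1\le M/2$, some ball $U_a$ is missed with probability at least $1/2$. On that event, the run on $f_a$ with the same random choices is identical, and its output has gap $y'>\epsilon$. Hence $2N(\epsilon)\ge N(\epsilon)+1>M/2$. ∎

**Proof of Proposition 8.** By the pigeonhole principle, $\mathbb X$ contains an open ball with no design point, with center $x_0$ and radius $\varrho\gtrsim n^{-1/d}$. Let $e$ be a unit vector, and set
$$\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad g_\pm(x)=c_1B\,|x-x_0\mp\beta\varrho e|^2,$$
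with $c_1$ small enough that $\|g_\pm\|\le B$. Outside the ball, the ratio $g_+/g_-$ lies in $[1/\kappa,\kappa]$.

Let $f_\pm=\min(g_+,g_-)$ at the design points, and $f_\pm=g_\pm$ elsewhere. Both functions lie in $\mathcal F(\omega,B)$, have minimum zero, and give the same data. For every $x$,
$$f_+(x)+f_-(x)\ge\frac{g_+(x)+g_-(x)}\kappa\ge\frac{2c_1B\beta^2\varrho^2}\kappa.$$
Taking expectations at $\hat x$ proves the claim. ∎

**Proof of Proposition 12.** Let $z_1,\dots,z_J$ be the points being counted, in order of evaluation. Set $Y=\bar\omega(y)$, and let $l\ge0$ be the least integer with $B2^{-l\nu}\le Y$. Apply Proposition 10 to this level and this list. Each $z_j$ is $j$-controlled, so we can assign it to a chart $\psi$ with $j(\psi)\le j$, and write $z_j=\psi(s_j)$.

Suppose that $j<j'$ are assigned to the same chart $\psi$. Let $u$ be the function in (11) that produced $z_{j'}$. It satisfies all earlier constraints, so $y/2<u(z_i)\le Y$ for all $i<j'$. Since $j(\psi)\le j<j'$, this gives $N_{j(\psi)}(u)\le2Y$. Moreover, $u(z_{j'})=\min u\le0$. By Proposition 10(b),
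$$y/2<u(z_j)-u(z_{j'})\le2C_2Y\,|s_j-s_{j'}|_\infty^2.$$

Each chart therefore receives $\lesssim(Y/y)^{d/2}$ points. The number of charts is $\lesssim2^{ld}\lesssim(B/Y)^{d/\nu}$, and the product of these two bounds is $\lambda(y)$. ∎

**Proof of Theorem 13.** We first show that $\underline m\le f^\star\le\overline m$ throughout. This holds initially, because gaps are at most $B$. It is preserved when $\overline m$ is updated.

Suppose that a phase ends by step 3, although $f^\star\le\underline m+\delta/3$. All the values observed in this phase are at least $\underline m+2\delta/3$. Hence
$$a_i\le f(x_i)-f^\star\le g(x_i)\le\omega(f(x_i)-f^\star)\le\omega(2a_i)=b_i.$$
So $g$ is feasible in (11), with $\|g\|\le B$, which is a contradiction. The bracket is therefore always correct, and so is the output.

We now count evaluations. In a phase of width $\delta>\epsilon$, every evaluation that is followed by another one satisfies $\delta/3\le a_i\le B$. Thus $a_i\in(y/2,y]$ for some $y=B2^{-j}\ge\delta/3$ with $j\ge0$.

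Apply Proposition 12 with the profile $a\mapsto\omega(2a)$, and set $y^+=\min(3y,B)\in[\epsilon,B]$. By (4), the number of evaluations of the phase that correspond to $y$ is
$$\lesssim(B/y)^{d/2}\big(\bar\omega(2y)/B\big)^\gamma\lesssim\lambda(y^+)\le\Lambda(\epsilon).\tag{16}$$
In particular, every phase ends. Each phase multiplies the width by at most $2/3$. There are therefore $\lesssim\log(2B/\epsilon)$ phases, each with $\lesssim\log(2B/\epsilon)$ values of $y$. This proves (a).

For (b), the first form in (4) gives $\lambda(y^+)\le(\epsilon/y)^{d/\nu}\lambda(\epsilon)$. Summing (16) over $y$, a phase uses $\lesssim1+(\epsilon/\delta)^{d/\nu}\Lambda(\epsilon)$ evaluations. The sum over phases is $\lesssim\log(2B/\epsilon)+\Lambda(\epsilon)\lesssim\Lambda(\epsilon)$.

For (c), let $\omega(y)=\kappa y$, and return to the proof of Proposition 12 with $Y=\min(2\kappa y,B)$. The points counted there satisfy $g(x_i)\le\kappa(f(x_i)-\underline m)\le2\kappa y$, and hence $g(x_i)\le Y$. They lie within distance $(Y/c)^{1/2}$ of $\mathbb X^\star$.

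The cubes have side $2^{-l}\ge\frac12(Y/B)^{1/\nu}\ge\frac12(Y/B)^{1/2}$. So the number of cubes containing such points is bounded independently of $y$. Each of these cubes has $\lesssim l+1\lesssim\log(2B/\epsilon)$ charts, and each chart receives $\lesssim\kappa^{d/2}$ points. Summing over $y$ and over the phases proves (c). ∎

**Proof of Theorem 14.** *Lower bound.* We use the standard change of measure for bandits. Fix $y\in(0,1]$, apply Lemma 19, and set $n'=\min\{n,\lceil M/(16y^2)\rceil\}$. Let $T_a$ be the number of the first $n'$ queries that fall in $U_a$. Write $\mathsf E_a$ for expectation under $f_a$, and $\mathsf E_0$ for expectation under the constant function $y'$.

The Kullback–Leibler divergence between the laws of the first $n'$ steps, under the constant function and under $f_a$, is at most $y^2\,\mathsf E_0T_a/2$. Moreover, $\sum_a\mathsf E_0T_a\le n'$. The inequalities of Pinsker and Jensen give
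$$\frac1M\sum_a\mathsf E_aT_a\le\frac{n'}M+\frac{n'}2\Big(\frac{y^2n'}M\Big)^{1/2}\le\frac78n',$$
because $M\ge2$ and $y^2n'/M\le9/16$. For some $a$, the expected regret is therefore at least $y'n'/8\gtrsim\min\{ny,\lambda(y)/y\}$. Take the supremum over $y$.

*Upper bound.* Set $\epsilon=2\Gamma_n/n$, and note that $\Gamma_n\ge1$. Gaps are at most $1$, so we may assume that $\epsilon\le1/12$. For $y\in[\epsilon,1]$ we have $ny>\Gamma_n$, and hence
$$\lambda(y)/y\le\Gamma_n.\tag{17}$$

The algorithm proceeds through levels $l=0,1,\dots$, starting with the empty list. Each level has a precision $\eta$.

- If $\omega(6\epsilon)>2^{-(l+1)\nu}$, the level is the last one, and $\eta=\epsilon$.
- Otherwise, $\eta$ is the largest number $2^j\epsilon$, with $j\ge0$, such that $\omega(6\eta)\le2^{-(l+1)\nu}$.

There are $\lesssim\log n$ levels, since $\epsilon\ge2/n$. At every level,
$$\epsilon\le\eta\le\min\{1/12,\ 2^{-l\nu}\},\qquad\omega(12\eta)>2^{-(l+1)\nu}.$$
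Take $q=\lceil(2C_22^{-l\nu}/\eta)^{1/2}\rceil$ and $X=X(l,q,z)$. By (8), (4) and (17),
$$\#X\lesssim2^{-l\nu\gamma}\eta^{-d/2}\lesssim\lambda(12\eta)\lesssim\eta\,\Gamma_n.\tag{18}$$

On $X$, run successive elimination (Even-Dar et al., 2006), as follows. Let $\beta_s=(6\log n/s)^{1/2}$, and let $S$ be the least $s\ge1$ with $\beta_s\le\eta$. In sweep $s=1,\dots,S$, evaluate each remaining point once. Then discard the points whose average exceeds the smallest remaining average by more than $2\beta_s+\eta$.

The survivors, in any order, form the next list $z$. After the last level, spend the remaining budget at a survivor. Stop in any case after $n$ evaluations.

Assign an independent noise sequence to each pair (level, point), in order of first use. At most $n$ sequences are used, each for at most $n$ terms. A union bound shows that, with probability at least $1-2/n$, every computed average of $s$ observations is within $\beta_s$ of the true value. The complementary event contributes at most $2$ to the expected regret. We now work on the good event.

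Suppose that the input list is $l$-valid. Proposition 11 gives a non-empty set $V\subset X$ on which $f-f^\star\le g\le\eta$. No point of $V$ is ever discarded. Comparing with such a point shows that every survivor of sweep $s$ has gap at most $4\beta_s+2\eta$.

The final survivors thus include $V$ and have gaps at most $6\eta$. If the level is not the last, (2) gives $g\le\omega(6\eta)\le2^{-(l+1)\nu}$ at all of them. By (10), the next list is $(l+1)$-valid. By induction, the lists at all levels are valid.

Since $\beta_s>\eta$ for $s<S$, each point contributes to the regret of its level at most
$$1+6\sum_{s<S}\beta_s\lesssim\frac{\log n}\eta.$$
By (18), each level contributes $\lesssim\Gamma_n\log n$. The evaluations after the last level contribute at most $6n\epsilon=12\Gamma_n$. Summing over the levels completes the proof. ∎
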